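# The Largest Exact Parameter in Real Variable Models of Fixed Charge Problems with Matroid Blocks

Claude

*Autonomous unpublished manuscript*

*Dumitru and Luban model a fixed charge by the function $\delta(y)=y/(\alpha+y)$. We ask how large $\alpha$ can be if the model is to keep the integer optimum with linear constraints only. We treat 0–1 problems made of matroid blocks, with arbitrary linear costs, which share nonnegative fixed charges. Facility location, set covering and set packing are of this kind.*

*The model with charges $(1+\alpha_j)\delta(y_j)$ is exact whenever $(\rho_j-1)\alpha_j\le1$, where $\rho_j$ is the term rank of the incidence pattern around variable $j$. A greedy algorithm then rounds every feasible point without loss. For facility location with $n\ge3$ sites and at most $d\ge2$ clients per site, the largest value that is exact for all data is $\alpha=1/(\min\{d,n-1\}-1)$.*

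*When the number of blocks through $j$ is used in place of $\rho_j$, the fractional variables of any optimal solution form linear spaces. The bound fails for every 0–1 polytope that is not a matroid block. For covering with unit costs and optimum $\tau\ge2$, the sharp value in terms of $\tau$ is $1/(\tau-1)$.*

## 1. FUNCTIONS FOR FIXED CHARGE MODELS

### 1.1. The normalized function δ

Let $\delta(y)=y/(\alpha+y)$, with $\alpha>0$. Dumitru and Luban [4] prove that minimizing $\sigma(y)=\sum_j\delta(y_j)$ over a polytope gives a point of least support, provided $\alpha$ is small compared with the least positive coordinate of a vertex. They also propose $\delta$ for two further problems:

- the fixed charge problem (their model (37)), for which they give no value of $\alpha$;
- minimal covering (their model (43)), where they add quadratic constraints to push the variables towards 0 and 1.

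For very small $\alpha$, the function $\delta$ is almost a step function, and little has been gained over the discrete problem. We therefore ask how large $\alpha$ may be when only linear constraints are kept.

We normalize $\delta$ on $[0,1]$ by putting

$$\varphi(y)=(1+\alpha)\,\delta(y),\qquad\text{so that}\qquad 1-\varphi(y)=\frac{1-y}{1+y/\alpha}. \tag{1}$$

The function $\varphi$ is concave, with $\varphi(0)=0$ and $\varphi(1)=1$. For $0<y<1$, the value $\varphi(y)$ decreases strictly as $\alpha$ grows, and tends to $y$.

### 1.2. Matroid blocks

Let $e_1,\dots,e_n$ be the unit vectors, $e_0=0$, and $\mathbf 1=(1,\dots,1)$. We write $I+j$ and $I-j$ for adding and removing an element.

A nonempty polytope $P$ with 0–1 vertices is a *matroid block* if it has the following exchange property.

**(E)** If $X,X'$ are vertices with $X'_i=1$ and $X_i=0$, then there is an index $l$ such that $X'-e_i+e_l$ and $X+e_i-e_l$ are vertices. Here either $l=0$, or $X_l=1$ and $X'_l=0$.

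These are the polytopes of generalized matroids. They are exactly the 0–1 polytopes whose edges are all parallel to vectors $e_i$ or $e_i-e_l$; see [7] for bases and [10] in general. The bases, the independent sets and the spanning sets of a matroid all give blocks. So does a constraint $a\le\sum_{j\in S}x_j\le b$ with integer $a,b$, where $0\le x\le\mathbf 1$ and $x$ vanishes outside $S$.

A face of a block is a block, since the two pairs in (E) have the same midpoint.

### 1.3. The exclusion cost g(I)

Fix a block $P$ and a cost vector $c$. Define

$$g(I)=\min\{cx\mid x\in P,\ x_i=0\ \text{for } i\in I\},\qquad \Delta_j(I)=g(I+j)-g(I).$$

The minimum of an empty set is $+\infty$. The increment $\Delta_j(I)\in[0,\infty]$ is defined when $g(I)<\infty$ and $j\notin I$.

**Lemma 1.3.1.** *The increment $\Delta_j(I)$ is nondecreasing in $I$.*

*Proof.* We compare $I$ with $I+l$, and may assume $g(I+l+j)<\infty$. Let the vertices $X'$ and $X$ attain $g(I)$ and $g(I+l+j)$. If $X'_j=0$, then $\Delta_j(I)=0$. Otherwise (E) gives vertices $X'-e_j+e_p$ and $X+e_j-e_p$. The first vanishes on $I+j$ and the second on $I+l$. Hence $g(I+j)+g(I+l)\le g(I)+g(I+l+j)$. ∎

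This standard fact yields the linear lower bounds that we shall need.

**Lemma 1.3.2.** *Let $i_1,\dots,i_r$ be distinct, let $I_t=\{i_1,\dots,i_t\}$ and $I=I_r$, and assume $g(I)<\infty$. Let $\beta,\gamma\in R^n_+$ satisfy*

$$\beta_{i_t}=\Delta_{i_t}(I_{t-1})\quad(1\le t\le r),\qquad \beta_j\le\Delta_j(I),\quad \gamma_j=0\quad(j\notin I).$$

*Assume also that, whenever $x_{i_t}$ is not identically zero on $P$,*

$$\gamma_{i_t}\ge\gamma_l+\beta_l-\Delta_l(I_{t-1})\qquad\text{for all } l\notin I_t. \tag{2}$$

*Then every $x\in P$ satisfies*

$$cx\ge g(\emptyset)+\beta(\mathbf 1-x)-\gamma x. \tag{3}$$

*Proof.* Put $\Phi(x)=(c+\beta+\gamma)x$. It suffices to prove $\Phi\ge g(\emptyset)+\beta\mathbf 1$ at the vertices.

Suppose first that the zero set $J$ of a vertex $X$ contains $I$. Then $\gamma X=0$, and Lemma 1.3.1 gives

$$cX\ge g(J)\ge g(I)+\sum_{j\in J\setminus I}\Delta_j(I)\ge g(\emptyset)+\sum_{j\in J}\beta_j.$$

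This is the required inequality.

Now let a vertex $X'$ vanish on $I_{t-1}$ and have $X'_i=1$, where $i=i_t$. Apply (E) to $X'$ and a vertex $X$ attaining $g(I_t)$. We obtain $l\notin I_t$, possibly $l=0$, and we set $c_0=\beta_0=\gamma_0=\Delta_0=0$.

The vertex $X+e_i-e_l$ vanishes on $I_{t-1}$, and also at $l$ if $l\ne0$. Therefore $\Delta_l(I_{t-1})\le\beta_i+c_i-c_l$. The vertex $X''=X'-e_i+e_l$ vanishes on $I_t$, and by (2),

$$\Phi(X')-\Phi(X'')\ge\Delta_l(I_{t-1})+\gamma_i-\beta_l-\gamma_l\ge0.$$

Repeating this step leads to a vertex that vanishes on $I$, without increasing $\Phi$. ∎

## 2. EXACT REAL MODELS FOR FIXED CHARGE AND COVERING PROBLEMS

### 2.1. The fixed charge problem with matroid blocks

Let $P_1,\dots,P_m\subseteq[0,1]^n$ be matroid blocks with arbitrary cost vectors $c_k$, and write $cx=\sum_kc_kx_k$. A charge $M_j\ge0$ is paid once if any block uses element $j$. The problem is

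$$\min\ cx+\sum_jM_jy_j,\qquad x_k\in P_k,\quad x_k\le y,\quad x_k,y\in\{0,1\}^n. \tag{4}$$

Let $\delta_j,\varphi_j$ be the functions with parameter $\alpha_j$. The real model is the concave program with linear constraints

$$\min\ F(x,y)=cx+\sum_jM_j\varphi_j(y_j),\qquad x_k\in P_k,\quad x_k\le y\le\mathbf 1. \tag{5}$$

Its value is at most that of (4). We call it *exact* if the two values agree.

Let $N_k$ be the set of $j$ such that $M_j>0$ and $x_j$ is not identically zero on $P_k$. Block $k$ *passes through* $j$ if $j\in N_k$. We use two numbers:

- $d_j$ is the number of blocks through $j$;
- $\rho_j$ is the largest number of blocks through $j$ that can be given distinct representatives $l\in N_k-j$.

Thus $\rho_j$ is the term rank of the incidence matrix between the blocks through $j$ and the other elements. In particular, $\rho_j\le\min\{d_j,n-1\}$.

**Theorem 2.1.** *Model (5) is exact if*

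$$(\rho_j-1)\,\alpha_j\le1\qquad\text{for all } j. \tag{6}$$

*If in addition $M_j>0$ and the inequality is strict for some $j$, then $y_j\in\{0,1\}$ in every optimal solution.*

The first assertion follows from Theorem 2.2 below. For the second, suppose that $0<y_j<1$ at an optimum. A slight increase of $\alpha_j$ preserves (6) and lowers $F(x,y)$, which contradicts the first assertion.

### 2.2. An algorithm for rounding a real solution

Let $g_k,\Delta_{kj}$ be the functions of Section 1.3 for block $k$. Put $g=\sum_kg_k$ and $\Delta_j=\sum_k\Delta_{kj}$. Let $(x,y)$ be feasible in (5).

1. Put $D_j=1+y_j/\alpha_j$ and $w_j=M_j/D_j=M_j(1-\delta_j(y_j))$. Put $I_0=\emptyset$ and $t=1$.
2. Choose $i_t\notin I_{t-1}$ maximizing $w_j-\Delta_j(I_{t-1})$, and call the maximum $\lambda_t$.
3. If $\lambda_t>0$, put $I_t=I_{t-1}+i_t$, increase $t$, and return to step 2.
4. If $\lambda_t\le0$, or no element remains, put $I=I_{t-1}$. Output vertices $X_k$ attaining $g_k(I)$, together with $Y_j=0$ on $I$ and $Y_j=1$ elsewhere.

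The algorithm performs $O(mn^2)$ linear minimizations, each over a face of a single block.

**Theorem 2.2.** *Under (6), the output is a solution of (4) of cost at most $F(x,y)$, however ties are broken.*

*Proof.* Let $I=I_r$. Put $\mu_j=\lambda_t$ if $j=i_t$, and $\mu_j=0$ if $j\notin I$. We construct vectors $\beta_k,\gamma_k$ for Lemma 1.3.2.

*The vectors $\beta_k$.* For $j=i_s$, put $\beta_{kj}=\Delta_{kj}(I_{s-1})$. For $j\notin I$, let $s\ge0$ be the least index with $\Delta_j(I_s)\ge w_j$. It exists by the stopping rule. Choose numbers

$$\Delta_{kj}(I_{s-1})\le\beta_{kj}\le\Delta_{kj}(I_s)$$

with sum $w_j$ over $k$, reading the lower bound as zero if $s=0$. In both cases,

$$\sum_k\beta_{kj}=w_j-\mu_j. \tag{7}$$

For $1\le t\le r$ and $l\notin I_t$, put

$$\varepsilon_{kl}(t)=\max\{0,\ \beta_{kl}-\Delta_{kl}(I_{t-1})\}.$$

This is nonincreasing in $t$, and it is zero unless $l\in N_k$. We claim that

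$$\sum_k\varepsilon_{kl}(t)\le\lambda_t-\mu_l. \tag{8}$$

Let $s$ be the index used to define the numbers $\beta_{kl}$. If $t\le s$, all the differences $\beta_{kl}-\Delta_{kl}(I_{t-1})$ are nonnegative. Their sum is $w_l-\mu_l-\Delta_l(I_{t-1})$, and (8) follows from step 2. If $t>s$, then $l\notin I$, so $\mu_l=0$ and all the $\varepsilon_{kl}(t)$ vanish.

*The vectors $\gamma_k$.* For $i=i_t\in N_k$, put

$$\gamma_{ki}=\min\Big\{\lambda_t,\ \sum_{l\notin I_t}\varepsilon_{kl}(t)\Big\}. \tag{9}$$

All other entries of $\gamma_k$ are zero. To verify (2), we show that both terms in (9) are at least $\gamma_{kl}+\varepsilon_{kl}(t)$ for each $l\notin I_t$.

For the first term, this follows from (8) and $\gamma_{kl}\le\mu_l$. For the second, it is clear if $l\notin I$. If $l=i_s$ with $s>t$, it follows from

$$\gamma_{kl}\le\sum_{p\notin I_s}\varepsilon_{kp}(s)\le\sum_{p\notin I_t+l}\varepsilon_{kp}(t).$$

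Hence (3) holds in every block.

*The sum of the $\gamma_{ki}$.* Fix $i=i_t$. By König's theorem, there are a set $K$ of blocks through $i$ and a set $S$ of other elements, with $|K|+|S|=\rho_i$, such that $N_k-i\subseteq S$ for every block $k\notin K$ through $i$. Use the first term of (9) for the blocks in $K$, and the second for the rest. By (8) and (6),

$$\sum_k\gamma_{ki}\le|K|\lambda_t+\sum_{l\in S\setminus I_t}\sum_k\varepsilon_{kl}(t)\le\rho_i\mu_i\le(1+1/\alpha_i)\mu_i. \tag{10}$$

*Comparison of the costs.* Add the inequalities (3), and then use $x_k\le y$, (7) and (10):

$$\begin{aligned}
cx-g(\emptyset)&\ge\sum_k\big[\beta_k(\mathbf 1-x_k)-\gamma_kx_k\big]\\
&\ge\sum_j(w_j-\mu_j)(1-y_j)-\sum_{i\in I}y_i\sum_k\gamma_{ki}\\
&\ge\sum_jw_j(1-y_j)-\sum_{i\in I}D_i\mu_i.
\end{aligned} \tag{11}$$

By (1), $M_j\varphi_j(y_j)=M_j-w_j(1-y_j)$. Consequently,

$$F(x,y)\ge g(\emptyset)+\sum_jM_j-\sum_{i\in I}D_i\mu_i.$$

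The cost of the output is

$$g(\emptyset)+\sum_jM_j-\sum_{t=1}^r\big[M_{i_t}-\Delta_{i_t}(I_{t-1})\big].$$

For $i=i_t$, we have $M_i=D_iw_i$ and $D_i\ge1$. Therefore

$$M_i-\Delta_i(I_{t-1})\ge D_i\big[w_i-\Delta_i(I_{t-1})\big]=D_i\mu_i, \tag{12}$$

which completes the proof. ∎

**Note 1.** Let $1\le D\le\min\{D_j\mid M_j>0\}$, and run the algorithm with the costs $c/D$. The left side of (11) is then divided by $D$. In the original costs we now have $\mu_i=w_i-\Delta_i(I_{t-1})/D$, and the bound $M_i-\Delta_i(I_{t-1})\ge D_i\mu_i$ still holds. So the output costs at most

$$F(x,y)-(1-1/D)\big(cx-g(\emptyset)\big). \tag{13}$$

### 2.3. Location, covering and packing problems

In uncapacitated facility location, block $k$ is the simplex on the sites allowed to client $k$, and $c_k$ gives the service costs. No metric assumption is made. With $n\ge3$ sites, the value $\alpha=1/(n-2)$ is exact for any number of clients and any costs. The same holds if each client needs several distinct sites, or a basis of its own matroid.

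Now let $A$ be a 0–1 matrix and $b$ an integer vector. Take one cardinality block for each row, with $c=0$. For a feasible covering problem, (5) becomes

$$\min\Big\{\sum_jM_j\frac{(1+\alpha_j)y_j}{\alpha_j+y_j}\ \Big|\ Ay\ge b,\ 0\le y\le\mathbf 1\Big\}.$$

For a packing problem with $b\ge0$, the substitution $v=\mathbf 1-y$ gives

$$\max\Big\{\sum_jM_j\frac{\alpha_jv_j}{1+\alpha_j-v_j}\ \Big|\ Av\le b,\ 0\le v\le\mathbf 1\Big\}.$$

Both models are exact under (6). Neither needs the quadratic constraints or the penalties of [4].

The closest earlier result is due to Anegg, Angelidakis and Zenklusen [1, Theorem 2]. It is stated for hypergraph $b$-matchings, without reference to $\delta$. For weights $w\ge0$ and any fractional $b$-matching $v$, they prove that the greedy $b$-matching $I$ satisfies

$$\sum_{j\in I}\big(d_j-(d_j-1)v_j\big)w_j\ge\sum_jw_jv_j,$$

where $d_j$ is the size of edge $j$. After a change of variables, this is Theorem 2.2 for cardinality blocks with $c=0$, and with $d_j$ in place of $\rho_j$. In that case our algorithm is theirs. The bound $1/(d_j-1)$ for pure covering and packing should therefore be credited to them.

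Theorem 2.2 goes further in three respects. It admits arbitrary linear costs, and hence facility location. It admits all matroid blocks. It also replaces the degree by the term rank, which stays below $n$ however many blocks there are.

The algorithm is the drop heuristic [5] with modified charges. The exchange step in Lemma 1.3.2 follows the usual analysis of the greedy algorithm for valuated matroids [3], [10]. For general polyhedra, later work on concave approximations of cardinality [9], [12] gives the existence of an exact parameter, or values that depend on the numerical data. The same is true of the quadratic penalty [8], [11]. Condition (6) involves only incidences.

### 2.4. Problems that attain the bound

A *linear space* is a finite set of points with a family of subsets, called lines, such that each line has at least two points and any two points lie on exactly one line.

Take a linear space $S$ in which each point $j$ lies on $d_j\ge2$ lines. Suppose that numbers $0<y_j<1$ satisfy

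$$\sum_{j\in L}(1-y_j)=1\qquad\text{for every line } L. \tag{14}$$

One example is the complete graph with $y_j=1/2$. Another is a projective plane with $d$ points per line and $y_j=1-1/d$; these planes are also extremal in [6].

For each line, form the block that uses all but one of its points. Put $c=0$ and $M_j=1$. Then $\rho_j=d_j$, and the value of (4) is $|S|-1$.

**Theorem 2.4.1.** *In this problem, $y$ is optimal for (5) when $\alpha_j=1/(d_j-1)$ for all $j$. If any one $\alpha_j$ is increased, the model is no longer exact.*

*Proof.* Adding (14) over the lines through $j$ gives $\sum_i(1-y_i)=1-y_j+d_jy_j=D_j$. By (1), $\sum_j(1-\varphi_j(y_j))=1$, so $F=|S|-1$. This is optimal by Theorem 2.1. Increasing any $\alpha_j$ lowers $F$. ∎

For the complete graph, the blocks are simplices. Hence, for facility location with $n\ge3$ sites and at most $d\ge2$ clients per site, the largest common parameter that is always exact is $1/(\min\{d,n-1\}-1)$.

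At the degree bound there are no other examples, even when linear costs are allowed.

**Theorem 2.4.2.** *Suppose that $(d_j-1)\alpha_j\le1$ for all $j$, and let $(x,y)$ be optimal in (5). Then*

$$Q=\{j\mid M_j>0,\ 0<y_j<1\}$$

*is a disjoint union of linear spaces satisfying (14). Every $j\in Q$ has $(d_j-1)\alpha_j=1$ and lies on exactly $d_j$ lines, one belonging to each block through $j$. On a line belonging to block $k$, we have $x_k=y$.*

*Proof.* Assume that $Q\ne\emptyset$, and put $y_j=1$ wherever $M_j=0$.

*Step 1: removing the costs.* Replace each $P_k$ by its smallest face containing $x_k$, and replace $M_j$ by zero outside $Q$. The numbers $d_j$ keep their original meaning.

This lowers $F(x,y)$ by $T=\sum_{y_j=1}M_j$. Every 0–1 solution of the new problem yields one of the old problem costing at most $T$ more. By Theorem 2.1, no 0–1 solution of the new problem therefore costs less than the new value $F(x,y)$.

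Apply (13) with $D=\min_{j\in Q}D_j>1$. It gives $cx=g(\emptyset)$. Each $x_k$ thus minimizes $c_k$ at a relative interior point, so $c_k$ is constant on $P_k$. We may take $c=0$.

Call $J\subseteq Q$ *admissible* if $g(J)<\infty$. The algorithm now scans $Q$ in decreasing order of $w$ and adds each element that keeps the set admissible. Its result, for any way of breaking ties, will be called a *greedy set*.

*Step 2: components.* In each block, join two indices $i,l\in\{0,\dots,n\}$ if two vertices differ by $e_i-e_l$. By a *component* we mean a connected component with at least two members, labelled by its block. By (E), any two vertices are linked by such steps. So if a component $L$ does not contain $0$, then $\sum_{j\in L}X_j$ is the same at all vertices of its block. We also need the following fact.

**(a)** If $J$ is admissible, $l\in Q\setminus J$ and $g_k(J+l)=\infty$, then the component of $l$ in block $k$ meets $J$.

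Indeed, take a vertex $X$ that vanishes on $J$. Then $X_l=1$. Since $x_{kl}<1$, some other vertex vanishes at $l$. Property (E) gives a vertex $X-e_l+e_p$, and necessarily $p\in J$.

*Step 3: the equalities.* Let $I$ be a greedy set. In the proof of Theorem 2.2, we have $\mu_i=w_i$ and $\beta_{ki}=0$ for $i\in I$. For each $l\in Q\setminus I$, we can put the whole weight $w_l$ on one block $k(l)$ with $g_{k(l)}(I+l)=\infty$, chosen at the first step where such a block exists.

By Step 1, all the inequalities in (11) are equalities. Put $\pi_k=\beta_k+\gamma_k$. The three equalities give the following.

- The form $\pi_kX$ is constant on $P_k$, because (3) is tight at a relative interior point. So $\pi_k$ is constant on each component, with $\pi_{k0}=0$.
- We have $x_{kj}=y_j$ wherever $\pi_{kj}>0$.
- For $i\in I$, we have $\sum_k\gamma_{ki}=(1+1/\alpha_i)w_i$. Hence $d_i=1+1/\alpha_i\ge2$, and $\gamma_{ki}=w_i$ in all $d_i$ blocks through $i$.

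Since $x_{ki}=y_i$ is fractional, each $i\in I$ lies in a component $L$ of every block $k$ through it. On $L$ we have $\pi_k=w_i$. It follows that $L\subseteq Q$, that $w$ is constant on $L$, that $x_k=y$ on $L$, and that $k(l)=k$ for all $l\in L\setminus I$.

A vertex of $P_k$ that vanishes on $I$ therefore equals one on $L\setminus I$. So every vertex of $P_k$ has exactly $|L\cap I|$ zeros in $L$. Together with (a), we also obtain:

**(b)** For every greedy set $I$, each $l\in Q\setminus I$ lies in exactly one component that meets $I$.

*Step 4: the components are lines.* Fix $i\in I$ and a component $L\ni i$, belonging to block $k$. Let $X$ be a vertex of $P_k$ that vanishes on $I$. Since $x_{ki}>0$, property (E) gives a vertex $X+e_i-e_l$ with $l\in L\setminus I$. By (a) and (b), $I+l$ has finite exclusion cost in every other block. Thus $J=I-i+l$ is admissible.

By breaking ties suitably, we obtain a greedy set $I'$ containing all members of $J$ of weight at least $w_i$. It does not contain $i$, since it already has $|L\cap I|$ members in $L$. By (b) for $I'$, every other component $L'$ through $i$ misses $I'$. Hence $L'\cap I=\{i\}$.

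Since $d_i\ge2$ and $L$ was arbitrary, every component through $i$ has exactly one zero at each vertex. It therefore satisfies (14). We call these components lines. By (b), two lines through $i$ have no other common point.

Every $l\in L-i$ can now play the role above. To see this, apply (E) to $X$ and a vertex that vanishes at $l$. The resulting vertex $X-e_l+e_p$ must have $p=i$, the only zero of $X$ in $L$. So every element of $Q$ belongs to some greedy set, and what we have proved for $i$ holds throughout $Q$.

*Step 5: collinearity is transitive.* Let $L\ne L'$ be lines through $i\in I$. Take $l\in L-i$ and $l'\in L'-i$, and put $J=I-i+l$.

If $J+l'$ were admissible, some greedy set would contain $l$ and $l'$ but not $i$. This contradicts (b) at $i$. By (a), some component through $l'$ therefore meets $J$. It is not $L'$, which misses $J$. By (b) it then misses $I$, so it contains $l$.

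Thus $l$ and $l'$ are collinear. The classes of collinear points are the required linear spaces. ∎

**Note 2.** In a simplex block, (14) forces $|L|=2$. For facility location and set covering, each linear space is then a complete graph with $y_j=1/2$.

This gives an analogue of Brooks's theorem [2]. Suppose that each site has at most $d\ge2$ clients. Suppose also that there are no $d+1$ sites whose pairs can be assigned to distinct clients, with each client allowed both sites of its pair. Then the model is exact for some $\alpha>1/(d-1)$, which may depend on the data.

Indeed, at $\alpha=1/(d-1)$, every vertex of (5) with $Q\ne\emptyset$ has value strictly above the optimum. The value at any other vertex does not depend on $\alpha$. There are finitely many vertices, and $F$ is concave in $(x,y)$ and continuous in $\alpha$.

### 2.5. Problems with other blocks

Theorem 2.1 cannot be extended to any larger class of 0–1 polytopes.

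**Theorem 2.5.** *Let $P$ be a 0–1 polytope with an edge parallel to no vector $e_i$ or $e_i-e_l$. There is a problem with two blocks, namely $P$ and a simplex, and two charged elements, for which (5) is not exact at any common $\alpha>1/2$. In this problem, (6) holds for every $\alpha$.*

*Proof.* We can name the ends $X,X'$ of the edge so that $X_i=X_l=1$ and $X'_i=X'_l=0$ for two indices $i\ne l$. Put $M_i=M_l=1$, with all other charges zero. Let the second block be the segment $[e_i,e_l]$, with zero cost. Then $\rho_i=\rho_l=1$.

The edge is a face of $P$. Up to an additive constant, we can therefore choose a linear cost on $P$ equal to $-1$ at $X$, to $0$ at $X'$, and to at least $1$ at every other vertex. The value of (4) is then $1$.

The midpoints of the two segments, with $y_i=y_l=1/2$, give

$$F=-\frac12+\frac{2(1+\alpha)}{1+2\alpha}.$$

This is less than $1$ for $\alpha>1/2$. ∎

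**Note 3.** For arbitrary 0–1 blocks, no positive bound in terms of the degrees alone is possible. Take the cells of a $q\times q$ array as elements, with $q\ge2$, unit charges and $c=0$. Let one block use all cells outside some row, and let the other use all cells outside some column. The value of (4) is $q^2-1$. The point $y_j=1-1/q$ has a smaller value as soon as $\alpha>1/q$.

### 2.6. The minimal covering problem

For unit charges there is a second bound, which depends only on the optimum. Let $A$ be a 0–1 matrix without zero rows, and let $\tau$ be the least number of columns that cover its rows. We use a common parameter $\alpha$.

**Theorem 2.6.** *If $(\tau-1)\alpha\le1$, then*

$$\min\{\sigma(y)\mid Ay\ge\mathbf 1,\ y\ge0\}=\frac{\tau}{1+\alpha}.$$

*For every $\tau\ge2$, this bound on $\alpha$ is best possible.*

*Proof.* A least cover attains the stated value. Conversely, let $y$ be feasible. We may truncate its coordinates at $1$ and order them so that $y_1\ge\dots\ge y_n$.

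The first $\tau-1$ columns miss some row, so $\sum_{j\ge\tau}y_j\ge1$. Put $s=y_\tau\in(0,1]$. Then

$$\sigma(y)\ge(\tau-1)\frac{s}{\alpha+s}+\sum_{j\ge\tau}\frac{y_j}{\alpha+s}\ge\frac{(\tau-1)s+1}{\alpha+s}.$$

When $(\tau-1)\alpha\le1$, the last expression is nonincreasing in $s$. It is therefore at least $\tau/(1+\alpha)$.

For sharpness, let $r\ge2$, and take as rows all $r$-subsets of $\tau+r-1$ columns. A least cover has $\tau$ columns. The point $y_j=1/r$ gives $\sigma=(\tau+r-1)/(1+r\alpha)$. This is less than $\tau/(1+\alpha)$ exactly when $(\tau-1)\alpha>1$. ∎

**Note 4.** The same examples show that the function chosen in [4] is extremal. Fix $\tau\ge2$, and let $\psi(0)=0$ and $\psi(1)=1$. Suppose that minimizing $\sum_j\psi(y_j)$ over $Ay\ge\mathbf 1$, $0\le y\le\mathbf 1$, is exact for all covering problems with optimum $\tau$. Then $\psi(1/r)\ge\tau/(\tau+r-1)$ for every integer $r\ge1$. The function $\varphi$ with $\alpha=1/(\tau-1)$ attains all these bounds at once.

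These results concern global minima and rounding. Finding a global minimum of (5) remains NP-hard, since the model is exact for set covering. The set partitioning model of [4] is not covered by them.

## REFERENCES

1. Anegg, G., Angelidakis, H., Zenklusen, R.: *Simpler and Stronger Approaches for Non-Uniform Hypergraph Matching and the Füredi, Kahn, and Seymour Conjecture.* Symposium on Simplicity in Algorithms (2021); arXiv:2009.00697.
2. Brooks, R. L.: *On Colouring the Nodes of a Network.* Proc. Cambridge Philos. Soc. 37 (1941), 194–197.
3. Dress, A., Wenzel, W.: *Valuated Matroids: A New Look at the Greedy Algorithm.* Appl. Math. Lett. 3 (1990), 33–35.
4. Dumitru, V., Luban, F.: *Mathematical Programming Real Variable Models for Integer and Mixed-Integer Problems.* Department of Economic Cybernetics, Academy of Economic Studies, paper dated 1979.
5. Feldman, E., Lehrer, F. A., Ray, T. L.: *Warehouse Location under Continuous Economies of Scale.* Management Science 12 (1966), 670–684.
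6. Füredi, Z., Kahn, J., Seymour, P. D.: *On the Fractional Matching Polytope of a Hypergraph.* Combinatorica 13 (1993), 167–180.
7. Gelfand, I. M., Goresky, R. M., MacPherson, R. D., Serganova, V. V.: *Combinatorial Geometries, Convex Polyhedra, and Schubert Cells.* Adv. Math. 63 (1987), 301–316.
8. Kalantari, B., Rosen, J. B.: *Penalty Formulation for Zero-One Nonlinear Programming.* Discrete Appl. Math. 16 (1987), 179–182.
9. Li, H., Zhang, Q., Cui, A., Peng, J.: *Minimization of Fraction Function Penalty in Compressed Sensing.* IEEE Trans. Neural Netw. Learn. Syst. 31 (2020), 1626–1637.
10. Murota, K.: *Discrete Convex Analysis.* SIAM, Philadelphia, 2003.
11. Raghavachari, M.: *On Connections Between Zero-One Integer Programming and Concave Programming under Linear Constraints.* Operations Research 17 (1969), 680–684.
12. Rinaldi, F., Schoen, F., Sciandrone, M.: *Concave Programming for Minimizing the Zero-Norm over Polyhedral Sets.* Comput. Optim. Appl. 46 (2010), 467–486.
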